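\documentclass[amssymb,aps,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath}
\usepackage{hyperref}

\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\cD{\mathcal{D}}
\def\cR{\mathcal{R}}
\def\Z{\mathbb{Z}}
\def\Tr{\mathrm{Tr}}
\def\dist{\mathrm{dist}}
\def\rim{\mathrm{rim}\,}
\def\ket#1{|#1\rangle}
\def\bra#1{\langle #1|}
\def\eq#1{Eq.~\eqref{eq:#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Positive Quantum Markov Networks on Finite Boxes\\ Are Conditioned Commuting Gibbs States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive quantum Markov networks are Gibbs states of commuting local terms on triangle-free graphs, but not on all graphs. We prove a replacement for this equivalence that holds for finite-dimensional particles on a finite box of $\Z^d$, for every $d$. Each positive Markov network of finite range is exactly the Gibbs state of a local commuting Hamiltonian with on-site ancillas, conditioned on the ancillas being in a product state, and the commuting Hamiltonian conserves this condition. Conversely, every state of this form is a Markov network. The ranges differ by factors that depend only on $d$. The ancillas are finite-dimensional, but their dimension grows with the box. For $d=2$ and bounded interactions we also show that no conditioning is needed at the level of phases. Channels of range $O(m)$, again with large ancillas, map the network to a classical Markov network and back, with an error per site exponentially small in $m$.
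\end{abstract}

\maketitle

\section{Introduction}

A many-body state can be called local in two senses. It may be the equilibrium state of a local Hamiltonian, or it may be a Markov network, in which every region is independent of the outside once its boundary is given. For strictly positive classical distributions the two notions coincide, by the theorem of Hammersley and Clifford \cite{HC71}.

For quantum states the picture is incomplete. A Markov network of full rank is a Gibbs state of a local Hamiltonian \cite{LP08}, and the Gibbs state of a Hamiltonian with commuting local terms is a Markov network. The terms can be chosen to commute on trees \cite{PH11} and, as Brown and Poulin showed, on all triangle-free graphs \cite{BP12}. They also found a five-vertex Markov network whose terms do not commute. In general the Markov property only says that the Hamiltonian is {\em shield commuting}: it splits into two commuting parts across any one separating region. Brown and Poulin asked whether a suitable renormalization always turns such a Hamiltonian into a local commuting one, and observed that a negative answer would point to a new phase of matter.

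The triangle-free theorem does not reach this question. If a lattice of dimension at least two has plaquette interactions, every division into bounded blocks leaves places where three blocks meet. Later results have different hypotheses or conclusions. Two-dimensional states with a strict area law have commuting parent Hamiltonians \cite{KLRS24}. Approximate Markov chains are approximately thermal \cite{KB19}, and short-range Gibbs states are approximately Markov at every temperature \cite{NK26}. The last of these works still records triangle-free graphs as the setting in which the exact converse is known.

Our main result (Theorems~\ref{thm:easy} and \ref{thm:main}) is an exact equivalence on finite boxes in every dimension. Up to constant factors in the range, $e^H$ is a Markov network if and only if there are on-site ancillas, a product state $\ket{\mathbf 0}$ of these ancillas, and a local commuting Hamiltonian $\tilde H$ such that
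\begin{equation}
\tilde H\,(\psi\otimes\ket{\mathbf 0})=(H\psi)\otimes\ket{\mathbf 0}\quad\text{for all }\psi .
\label{eq:dilation}
\end{equation}
The constants do not depend on the size of the box, the local dimensions or the temperature, and no translation invariance is assumed. Keeping a subspace of each block is the basic step of real-space renormalization. Shield commuting Hamiltonians on boxes are therefore precisely the exact block-spin renormalizations of local commuting Hamiltonians.

Our second result (Theorem~\ref{thm:plane}) concerns phases, defined by two-way conversion with local channels \cite{CP19,SZH24}. On a planar box, every positive quantum Markov network with bounded interactions is equivalent, at logarithmic range, to a {\em classical} Markov network. This extends Hastings' theorem that sums of commuting projectors have no topological order at positive temperature in two dimensions \cite{Has11}.

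Both results have two restrictions. The Markov property must hold on the whole box, including its boundary, and the ancillas grow with the system. We do not decide whether coarse graining alone, without ancillas, can make the terms commute.

The proofs attach copies of the system to itself along cuts, as in the replica method \cite{CC04}. Pulling a Hamiltonian back to another geometry is an idea taken from Ref.~\cite{Has13}. Our use of copies to reach a distant boundary resembles the argument that trivializes quantum cellular automata on a half-space \cite{JST26}. The main new ingredient is an induction that installs all the cuts with a bounded number of layers of gates, each conserving energy exactly.

\section{Markov Networks and Their Coverings}

\subsection{Quantum Markov networks}

Place a finite-dimensional particle on each vertex of a finite graph $G$. A set $B$ {\em shields} $A$ from $C$ if every path from $A$ to $C$ meets $B$. A state $\rho>0$ is a {\em positive quantum Markov network} if
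\begin{equation*}
S(AB)+S(BC)-S(B)-S(ABC)=0
\end{equation*}
for all disjoint $A,B,C$ such that $B$ shields $A$ from $C$. We write $\rho\propto e^H$ and often omit the normalization. We use the following known facts.

\begin{theorem}[Refs.~\cite{HJPW04,LP08,BP12}]
The state $e^H$ is a Markov network on $G$ if and only if, for every partition of the vertices in which $B$ shields $A$ from $C$, we can write $H=H_{AB}+H_{BC}$ with $[H_{AB},H_{BC}]=0$. In that case $\rho$ can be recovered from $\rho_{BC}$ by a channel from $B$ to $AB$, and $H=\sum_Q K_Q$ is a sum of Hermitian terms on the cliques $Q$ of $G$.
\label{thm:known}
\end{theorem}

Unless stated otherwise, $G$ is the box $\Lambda=\{1,\dots,L\}^d$, with $N=L^d$ sites and an edge between any two sites at $\ell^\infty$ distance one. Particles of dimension one are allowed. This covers every finite graph drawn in $\Z^d$ with edges of length at most $r$: group the particles into cubes of side $r$ and fill the empty sites with trivial particles.

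A site may hold many ancillary particles. A {\em circuit} is a sequence of layers, each made of gates acting on disjoint sets of particles. Its {\em range} is the sum, over the layers, of the largest diameter of a gate. In the Heisenberg picture it enlarges supports by at most its range, whatever the dimensions of the particles.

\subsection{Markov means no spreading}

Let $\cM(X)$ be the algebra of operators supported on $X$, and let $X^a$ be the set of vertices within graph distance $a$ of $X$. All our algebras contain the identity and are closed under adjoints. An algebra $\cN$ is {\em invariant} if $[H,\cN]\subseteq\cN$, which it suffices to check on generators. For an invariant algebra,
\begin{equation}
[H-h,\cN]=0\quad\text{for some }h=h^\dagger\in\cN .
\label{eq:inner}
\end{equation}
Indeed, let $\mathbb E$ be the trace-preserving conditional expectation onto $\cN$ and take $h=\mathbb E(H)$. Then $[h,O]=\mathbb E([H,O])=[H,O]$ for $O\in\cN$. If $\cN\subseteq\cM(X)$, we may first drop the terms of $H$ that do not meet $X$, so $\|h\|$ is bounded by the norm of the rest.

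The next lemma is a form of the familiar relation between Markov states and the modular flow \cite{Tak72,AF83}.

\begin{lemma}
On any finite graph, $e^H$ is a Markov network if and only if $e^{iHt}\cM(v)e^{-iHt}\subseteq\cM(v^1)$ for every vertex $v$ and all real $t$.
\label{lem:flow}
\end{lemma}

If $e^H$ is Markov, apply Theorem~\ref{thm:known} with $A=\{v\}$ and $B$ the neighbors of $v$. An operator on $v$ then evolves under $H_{AB}$ alone. Conversely, take a partition in which $B$ shields $A$ from $C$. The orbit of $\cM(A)$ generates an invariant algebra between $\cM(A)$ and $\cM(AB)$. Let $h$ be given by \eq{inner}. Then $h$ is supported on $AB$, while $H-h$ commutes with $h$ and with $\cM(A)$. This is the decomposition required by Theorem~\ref{thm:known}.

In particular, each vertex of a Markov network has an invariant algebra $\cN_v$, generated by the orbit of $\cM(v)$, with $\cM(v)\subseteq\cN_v\subseteq\cM(v^1)$.

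\subsection{Coverings}

Fix a Markov network with $H=\sum_QK_Q$. A {\em covering} is a finite graph $\Gamma$ with a map $\pi:\Gamma\to G$ that sends the neighbors of each vertex $p$ bijectively onto the neighbors of $\pi(p)$. Put a copy of the particle $\pi(p)$ at $p$. Each clique of $\Gamma$ is mapped bijectively onto a clique of $G$, so we can define
\begin{equation}
H_\Gamma=\sum_{Q\text{ clique of }\Gamma}K_{\pi(Q)},
\end{equation}
where each term acts on $Q$.

Call $p$ {\em regular} if $\pi$ is an isomorphism between the subgraphs induced on $p^2$ and on $\pi(p)^2$, and {\em singular} otherwise. Operators can travel along a chain of singular vertices, so $e^{H_\Gamma}$ need not be Markov. They cannot cross a layer of regular vertices.

\begin{lemma}
Let $X$ be a set of vertices of $\Gamma$, and suppose that every vertex at distance exactly one from $X$ is regular. Then there is an $H_\Gamma$-invariant algebra $\cN(X)$ with $\cM(X^1)\subseteq\cN(X)\subseteq\cM(X^2)$.
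\label{lem:confine}
\end{lemma}

The commutator of $H_\Gamma$ with an operator on $p^1$ involves only cliques inside $p^2$. For regular $p$, the algebra $\cN_{\pi(p)}$ can thus be copied to an invariant algebra $\cN_p$ between $\cM(p)$ and $\cM(p^1)$. Let $\cN(X)$ be generated by $\cM(X)$ and by the $\cN_p$ with $\dist(p,X)=1$. The two inclusions are clear. Invariance follows because $[H_\Gamma,\cM(X)]\subseteq\cM(X^1)$.

\section{A Hammersley--Clifford Theorem in Every Dimension}

We first name the structure that appears in \eq{dilation}.

\begin{definition}[Commuting dilation]
A commuting dilation of $H$ of range $R$ consists of a finite-dimensional ancilla at each site of $\Lambda$, a product state $\ket{\mathbf 0}$ of the ancillas, and commuting Hermitian operators $\tilde h_v$, each supported within distance $R$ of $v$, such that $\tilde H=\sum_v\tilde h_v$ satisfies \eq{dilation}.
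\end{definition}

The projector $\ket{\mathbf 0}\bra{\mathbf 0}$ then commutes with $\tilde H$, though not necessarily with its terms. For every complex $\beta$,
\begin{equation}
e^{\beta H}=\bra{\mathbf 0}\prod_ve^{\beta\tilde h_v}\ket{\mathbf 0}.
\label{eq:cond}
\end{equation}
So $\rho$ is a commuting Gibbs state conditioned on a conserved event.

\subsection{A commuting dilation implies Markov}

\begin{theorem}
If $H$ has a commuting dilation of range $R$, then $e^H$ is a Markov network on the graph joining the sites of $\Lambda$ at distance at most $2R$.
\label{thm:easy}
\end{theorem}

For $O\in\cM(v)$, \eq{dilation} gives
\begin{equation*}
e^{iHt}Oe^{-iHt}=\bra{\mathbf 0}e^{i\tilde Ht}Oe^{-i\tilde Ht}\ket{\mathbf 0}.
\end{equation*}
The terms of $\tilde H$ that do not act on $v$ cancel, and an expectation in a product state does not enlarge supports. The result is supported within distance $2R$ of $v$, so Lemma~\ref{lem:flow} applies.

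This argument places no limit on the size of the ancillas. Large ancillas therefore do not make the notion vacuous: only Markov networks can have a commuting dilation.

\subsection{Markov implies a commuting dilation}

\begin{theorem}
Let $e^H$ be a positive quantum Markov network of finite-dimensional particles on the box $G$ in $\Z^d$. Then $H$ has a commuting dilation of range $R=10\cdot9^d$. Its terms can be taken to be $\tilde h_v=U^\dagger T_vU$, where $T_v$ acts on site $v$ alone and $U$ is a unitary circuit of range at most $R$ and of depth bounded in terms of $d$. The logarithm of the total ancilla dimension is at most $C_dN\log\dim\cH$, where $\cH$ is the Hilbert space of the network.
\label{thm:main}
\end{theorem}

The plan is as follows. We draw a grid of walls in the box and store an ancillary copy of the system on each wall. Exchanging the system with that copy across each wall breaks the Hamiltonian into decoupled pieces of bounded spatial extent. The task is to make these exchanges with gates of bounded diameter. Exchanging across part of a wall creates singular vertices along the rim of that part, and the next gate would have to enclose the whole connected rim. We avoid this by cutting the rims with smaller exchanges, one coordinate direction at a time.

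\subsubsection{Rewiring a covering}

Two coverings $\Gamma,\Gamma'$ {\em agree outside} $E$ if they have the same vertices and the same map $\pi$, and every edge that belongs to only one of them has both ends in $E$. The distance to $E$ is then the same in $\Gamma$, in $\Gamma'$ and in the union graph $\Gamma\cup\Gamma'$. If $E$ also contains the singular vertices of both coverings, we call the passage from $\Gamma$ to $\Gamma'$ a {\em move}. Its {\em blocks} are the connected components of $E^2$ in $\Gamma\cup\Gamma'$.

\begin{lemma}
Given a move, there are a register for each block $C$, a Hermitian operator $T_C$ on that register, and an isometry $V_C$ from $C$ to $C$ and its register, such that $V=\bigotimes_CV_C$ satisfies
\begin{equation}
VH_\Gamma=\Big(H_{\Gamma'}+\sum_CT_C\Big)V .
\label{eq:move}
\end{equation}
The register of $C$ has dimension at most $(\dim\cH_C)^2$.
\label{lem:move}
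\end{lemma}

Let $X=E\cap C$. A vertex at distance exactly one from $X$ is outside $E$, hence regular. Lemma~\ref{lem:confine} gives an $H_\Gamma$-invariant algebra $\cN_C$ between $\cM(X^1)$ and $\cM(C)$. A clique that belongs to only one of the two graphs contains an edge on which they differ, so it lies in $X^1$ for one block. Thus
\begin{equation*}
H_{\Gamma'}=H_\Gamma+\sum_C\Delta_C,\qquad\Delta_C\in\cN_C .
\end{equation*}
The $\cN_C$ have disjoint supports. By \eq{inner}, $H_\Gamma=H_0+\sum_Ch_C$, where $h_C\in\cN_C$ and $H_0$ commutes with every $\cN_C$.

We now let the register absorb the energy difference, as a work storage system does in thermodynamics \cite{SSP14}. Take the spectral decompositions $h_C=\sum_\lambda\lambda P_\lambda$ and $h_C+\Delta_C=\sum_\mu\mu P'_\mu$, and set
\begin{align*}
V_C&=\sum_{\lambda,\mu}P'_\mu P_\lambda\otimes\ket{\lambda,\mu},\\
T_C\ket{\lambda,\mu}&=(\lambda-\mu)\ket{\lambda,\mu}.
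\end{align*}
Then $V_C^\dagger V_C=\sum_{\lambda,\mu}P_\lambda P'_\mu P_\lambda=1$ and $V_Ch_C=(h_C+\Delta_C+T_C)V_C$. All these projectors lie in $\cN_C$, so $V_C$ commutes with $H_0$. This proves \eq{move}.

\subsubsection{Cutting a covering}

Fix the lengths
\begin{equation}
\ell=5\cdot3^d,\quad b_k=5\cdot3^k-3,\quad a_k=2b_{k-1}+4 .
\end{equation}
We have $b_0=2$, and for $1\le k\le d$,
\begin{equation}
b_k=a_k+2+b_{k-1},\qquad\ell>2b_{k-1}+5 .
\label{eq:scales}
\end{equation}
Let $n=\lceil L/\ell\rceil-1$ and $[n]=\{0,\dots,n\}$. For a vertex $p$ of a covering, let $x_k(p)$ be the $k$th coordinate of $\pi(p)$. In direction $k$, {\em slab} $i\in[n]$ is the set $i\ell<x_k\le(i+1)\ell$, and {\em wall} $j\in\{1,\dots,n\}$ separates slabs $j-1$ and $j$. Let $W$ be the set of vertices with $|x_k-j\ell|\le2$ for some wall $j$.

Given a covering $\Gamma$ and a vertex set $D$, we define a covering $\Gamma_k[D]$ of $\Gamma$, and hence of $G$, on the vertex set $\Gamma\times[n]$. Each edge $pq$ of $\Gamma$ is lifted by the following rule.
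\begin{itemize}
\item If $pq$ crosses wall $j$ and both ends lie in $D^{a_k}$, join $(p,s)$ to $(q,\tau_js)$ for every $s$, where $\tau_j$ exchanges $0$ and $j$.
\item Otherwise, join $(p,s)$ to $(q,s)$ for every $s$.
\end{itemize}
Sheet $0$ keeps its place in space, while sheet $j$ is flattened onto wall $j$. That is, the physical $k$th coordinate is
\begin{equation}
y_k(p,s)=\begin{cases}x_k(p)&s=0,\\ s\ell&s\ge1.\end{cases}
\label{eq:y}
\end{equation}
For $p$ in slab $i$, define the {\em label} of $(p,s)$ to be $i$ if $s=0$, $s-1$ if $1\le s\le i$, and $s$ if $s>i$. Finally, let
\begin{equation*}
\rim D=\{p\in W:|\dist(p,D)-a_k|\le2\},
\end{equation*}
with $\dist(p,\emptyset)=\infty$.

\begin{lemma}
The covering $\Gamma_k[D]$ has these properties.
\begin{enumerate}
\item[(a)] The coordinate $y_k$ changes by at most one along an edge. A vertex with label $c$ has $c\ell\le y_k\le(c+1)\ell$.
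\item[(b)] The label is constant along every edge whose ends both lie over $D^{a_k}$.
\item[(c)] Every singular vertex lies over a singular vertex of $\Gamma$ or over $\rim D$.
\end{enumerate}
\label{lem:cut}
\end{lemma}

Part (a) follows from \eq{y}, since an edge crossing wall $j$ has ends with $x_k=j\ell$ and $x_k=j\ell+1$. For (b), only edges crossing a wall need checking. Let $p$ be in slab $j-1$ and $q$ in slab $j$. Then $(p,0)$ and $(q,j)$ have label $j-1$, while $(p,j)$ and $(q,0)$ have label $j$. The labels of the other sheets do not change.

For (c), let $p\notin\rim D$. Then $p^2$ is contained in $D^{a_k}$, or is disjoint from $D^{a_k}$, or contains no edge crossing a wall. In each case the part of $\Gamma_k[D]$ over $p^2$ is a disjoint union of copies of $p^2$. In the first case the copies are indexed by the label, which takes each value once over each vertex. In the other two cases they are indexed by $s$. Hence $(p,s)$ is regular whenever $p$ is.

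\subsubsection{Making the cuts with bounded gates}

A {\em marked covering} $(\Gamma,D)$ is a covering together with a set $D$ that contains its singular vertices. We use the same symbol for a subset of $\Gamma$ and for its preimage in $\Gamma\times[n]$. By Lemma~\ref{lem:cut}(c) we can define
\begin{align}
F_0(\Gamma,D)&=\Gamma,\nonumber\\
F_k(\Gamma,D)&=F_{k-1}\big(\Gamma_k[D],\,D\cup\rim D\big).
\end{align}
This is a covering on the vertex set $\Gamma\times[n]^k$. Applying \eq{y} to each factor $[n]$ gives its vertices coordinates $y_1,\dots,y_k$. These coordinates depend neither on $D$ nor on the edges of $\Gamma$.

\begin{lemma}
Let $(\Gamma,D)$ and $(\Gamma',D')$ be marked coverings that agree outside a set $E\supseteq D\cup D'$, and let $0\le k\le d$. Then $F_k(\Gamma,D)$ can be turned into $F_k(\Gamma',D')$ by $3^k$ moves such that, for every block,
\begin{enumerate}
\item[(i)] each of $y_1,\dots,y_k$ varies by at most $\ell$ on the block;
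\item[(ii)] the block lies over a single connected component of $E^{b_k}$ in $\Gamma\cup\Gamma'$.
\end{enumerate}
\label{lem:induct}
\end{lemma}

For $k=0$ this is the definition of a move. Let $k\ge1$ and write $a=a_k$, $b=b_{k-1}$. We pass through four marked coverings on $\Gamma\times[n]$:
\begin{align*}
&(\Gamma_k[D],\,D\cup\rim D)\ \to\ (\Gamma_k[E],\,D\cup\rim E)\\
&\to\ (\Gamma'_k[E],\,D'\cup\rim E)\ \to\ (\Gamma'_k[D'],\,D'\cup\rim D').
\end{align*}
All four markings are valid by Lemma~\ref{lem:cut}(c). The first step widens the cuts, the second changes the graph, and the third narrows the cuts. Applying $F_{k-1}$ to the two ends gives $F_k(\Gamma,D)$ and $F_k(\Gamma',D')$. To use the induction hypothesis on step $i$, we need a set $E_i$ that contains both markings and outside which the two graphs agree.

For the first step take $E_1=D\cup Y$, where, with distances measured in $\Gamma$,
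\begin{equation*}
Y=\{p\in W:\dist(p,D)\ge a-2,\ \dist(p,E)\le a+2\}.
\end{equation*}
Since $D\subseteq E$, the set $Y$ contains both rims. The two graphs differ only over edges that cross a wall, have both ends in $E^a$, and have an end outside $D^a$. Both ends of such an edge are in $Y$.

For the second step take $E_2=E\cup\rim E$. The sets $E^a$ and $\rim E$ are the same in $\Gamma$ and $\Gamma'$, so the two graphs differ only over edges on which $\Gamma$ and $\Gamma'$ differ. The third step is the first one reversed, with $\Gamma',D'$ in place of $\Gamma,D$, and this defines $E_3$.

By induction each step takes $3^{k-1}$ moves. Each block of step $i$ satisfies (i) for $y_1,\dots,y_{k-1}$. It also lies over a set $\Omega\subseteq\Gamma\times[n]$ that is within distance $b$ of $E_i$ and is connected in the union of the two graphs of that step. The projection of $\Omega$ is a connected subset of $E_i^b$, in $\Gamma$, $\Gamma\cup\Gamma'$ or $\Gamma'$ for $i=1,2,3$ respectively. Since $E_i\subseteq E^{a+2}$, \eq{scales} gives (ii).

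It remains to bound the variation of $y_k$ on $\Omega$. The set $E_i$ has two parts. One is its core, which is $D$, $E$ or $D'$. The other is a subset of $W$ at distance at least $a-2=2b+2$ from the core. The $b$-neighborhoods of these parts are disjoint and not adjacent, so $\Omega$ lies over just one of them.

If $\Omega$ lies over the neighborhood of the core, Lemma~\ref{lem:cut}(b) applies to both graphs of the step. The label is then constant on $\Omega$, and $y_k$ varies by at most $\ell$. Otherwise $y_k$ is everywhere on $\Omega$ within $b+2$ of a multiple of $\ell$. It changes by at most one along an edge and $\ell>2b+5$, so this multiple is the same throughout $\Omega$. Then $y_k$ varies by at most $2b+4\le\ell$. This proves the lemma.

\subsubsection{Assembling the circuit}

We now prove Theorem~\ref{thm:main}. We claim that there are single-site Hermitian operators $T_v$ and an isometry $V$ with
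\begin{equation}
VH=\Big(\sum_vT_v\Big)V,
\label{eq:onsite}
\end{equation}
where $V$ adds ancillas in a product state over the sites and then applies at most $3^d+1$ layers of gates of diameter at most $5\cdot3^d$. We argue by induction on $d$. For $d=0$ there is one site and nothing to prove.

Apply Lemma~\ref{lem:induct} with $k=d$, $\Gamma=\Gamma'=G$, $D=\emptyset$ and $D'=E=\Lambda$. Place each vertex of $\Lambda\times[n]^d$ at the site $(y_1,\dots,y_d)\in\Lambda$. The initial covering $F_d(G,\emptyset)$ is a disjoint union of copies of $G$, indexed by $s\in[n]^d$. The copy $s=0$ is our system. Every other copy is flattened in at least one direction.

We must introduce these other copies in a product state of definite energy. Give each of them a partner at the same sites, with Hamiltonian $-H^{\mathsf T}$, the transpose being taken in a product basis. Prepare each particle and its partner in the state proportional to $\sum_i\ket{ii}$. The resulting state $\Phi$ is a product over sites, and
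\begin{equation*}
(H\otimes1-1\otimes H^{\mathsf T})\Phi=0 .
\end{equation*}
Adding these ancillas thus intertwines $H$ with the sum of $H_{F_d(G,\emptyset)}$ and the partner Hamiltonians.

Each partner occupies a box of dimension less than $d$. Merge its particles that share a site. The condition of Lemma~\ref{lem:flow} survives the transposition, the change of sign and the merging. The induction hypothesis therefore applies, and we run the resulting circuits on the partners in parallel with what follows.

By Lemmas~\ref{lem:induct} and \ref{lem:move}, $3^d$ layers of gates of diameter at most $\ell$ intertwine $H_{F_d(G,\emptyset)}$ with $H_{F_d(G,\Lambda)}$ plus terms on registers. We keep each register at one site of its block. In $F_d(G,\Lambda)$ every cut is complete, so by Lemma~\ref{lem:cut} all $d$ labels are constant on each connected component. The components are then decoupled sets of particles of diameter at most $\ell$. One more layer moves each component to a single site. This proves \eq{onsite}.

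Extend each gate to a unitary acting on fresh ancillas, so that $V\psi=U(\psi\otimes\ket{\mathbf 0})$. The range of $U$ is at most $(3^d+1)\ell\le10\cdot9^d$. The operators $\tilde h_v=U^\dagger T_vU$ commute, and \eq{onsite} becomes \eq{dilation}.

Finally we count the ancillas, with constants depending only on $d$. There are $O((n+1)^{d-d'})$ partners on boxes of dimension $d'$, and by induction each uses $O((n+1)^{d'})$ copies of $\cH$. The total is $O(N)$ copies. In each of the boundedly many layers, the added registers have log-dimension at most twice that of the particles acted on. This completes the proof of Theorem~\ref{thm:main}.

Equation~\eqref{eq:onsite} has an operational meaning. The local operators $V^\dagger T_vV$ sum to $H$. They need not commute, but they are {\em jointly measurable}: apply $V$ and measure every $T_v$. The sum of the outcomes is then an exact measurement of $H$. The same equation gives
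\begin{equation}
e^H=V^\dagger\Big(\bigotimes_ve^{T_v}\Big)V .
\end{equation}
The classical Hammersley--Clifford factorization is of this form, with $V$ copying the configuration of each clique into a register.

\subsection{When can conditioning be avoided?}

The event in \eq{cond} can have very small probability, so Theorem~\ref{thm:main} does not by itself put $\rho$ in the phase of a commuting Gibbs state. In the plane, however, the cuts can be made by measurements that succeed with constant probability, and we can afford to try at many places. The counting of successes and the use of the Bravyi--Vyalyi decomposition \cite{BV05} follow Hastings \cite{Has11}. His holes come from deleting commuting projectors. Deleting terms from a shield commuting Hamiltonian can destroy the Markov property, so we use cuts instead.

\begin{theorem}
Let $\rho=e^H/Z$ be a positive quantum Markov network on the box $G$ in $\Z^2$, with $H=\sum_QK_Q$ and $\|K_Q\|\le J$. Let $m$ be a multiple of $100$. There is a distribution $q$ of finite-valued classical variables, one for each $m\times m$ square, that is a product of non-negative factors of range $O(m)$. There are also circuits of channels $\cE$ and $\cD$, of bounded depth and range $O(m)$, such that
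\begin{equation}
\|\cE(\rho)-q\|_1,\ \|\cD(q)-\rho\|_1\le2N\exp\Big(-\frac{m\,e^{-\kappa J}}{100}\Big).
\end{equation}
Here $\kappa$ and the implied constants are absolute. The alphabets and the ancillas are finite, but may grow with the system.
\label{thm:plane}
\end{theorem}

A distribution that factorizes in this way is a classical Markov network. At fixed $J$, a range $O(\log(N/\epsilon))$ gives error $\epsilon$.

For the proof, pad the box with trivial particles so that $m$ divides $L$. Anything located at an added site can be stored at the nearest original site.

{\em A single trial.} Let $z=(c,t)$ be a site and $P_z$ the square of radius 13 around it. Prepare a copy of $\rho$ as an ancilla stored at $z$. The system and the copy form a two-sheeted covering with no singular vertex. To {\em open a window} at $z$ is to exchange the two sheets on all edges between columns $c$ and $c+1$ whose ends satisfy $|x_2-t|\le10$. Over the strip $|x_2-t|\le10$, the new covering has two components. One is the left part of the system joined to the right part of the copy, and the other is the reverse. Consequently its singular vertices lie within distance 2 of the two {\em tips} $(c,t\pm10)$.

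Apply Lemma~\ref{lem:confine}, before the window is opened, to the ends of the rewired edges. This gives an invariant algebra $\cN_z$ supported over $P_z$. It contains the change $\Delta_z$ of the Hamiltonian, and an operator $h_z$ as in \eq{inner}. Both have norm $O(J)$. Put
\begin{equation*}
O_z=e^{(h_z+\Delta_z)/2}e^{-h_z/2},\qquad M_z=O_z/\|O_z\| .
\end{equation*}
A {\em trial} is the measurement with Kraus operators $M_z$ for success and $(1-M_z^\dagger M_z)^{1/2}$ for failure. We have $M_z^\dagger M_z\ge e^{-4\|h_z\|-2\|\Delta_z\|}$, so on any input the trial succeeds with probability at least $e^{-\kappa J/2}$, for an absolute constant $\kappa$.

Consider trials at sites at least 100 apart, each with its own copy. The Hamiltonian of all the sheets is $H_0+\sum_zh_z$, where $H_0$ commutes with every $\cN_z$. Multiplying its exponential by $\prod_zO_z$ on the left and by the adjoint on the right therefore gives exactly $e^{H_\Gamma}$, where $\Gamma$ has all these windows open.

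{\em Building a brick wall.} Color the $m\times m$ squares as a checkerboard. In each black square consider the $m/100$ vertical segments of full height that run between columns $c$ and $c+1$, with $c\equiv50\pmod{100}$. Take them in order and make a trial at both ends, namely at the sites $(c,t)$ with $t$ a multiple of $m$. An end on the boundary of the box needs no trial. Stop at the first segment whose trials all succeed, and keep its copies. Discard the copies of the earlier trials. Given its outcome, each discarded trial acts as a completely positive map on $P_z$.

Let $\omega$ be the record of all outcomes. The probability $f$ that some black square selects no segment obeys
\begin{equation}
f\le N\exp(-m\,e^{-\kappa J}/100).
\label{eq:fail}
\end{equation}
For every other record, the state is proportional to $e^{H_\Gamma}$ acted on by the maps of the discarded trials.

The selected segments, together with the horizontal lines between rows of squares, divide the system into bricks. We extend this division to the retained copies. Suppose that a selected segment rises from $z=(c,t)$. The lower half $x_2\le t$ of its copy goes to the brick below $z$. The upper {\em right} quadrant goes to the brick on the {\em left} of the segment, and the upper left quadrant to the brick on the right. At the top end of a segment we do the same upside down. Each copy is stored at one site, so the bricks have diameter $O(m)$.

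For each pair $e$ of adjacent bricks, let $X_e$ consist of the ends of all edges of $\Gamma$ that join them. For a horizontal interface, add the squares $P_z$ of the discarded trials along it. For a vertical interface, add the vertices of the system and of the attached copy that lie within distance 2 of a tip on that segment. Each $X_e$ lies in its two bricks. We claim that different $X_e$ are at distance more than 4 in $\Gamma$.

Along a horizontal line, take the strip $|x_2-t|\le10$ in the system and in the copies attached on that line. The windows split it into connected components, one for each horizontal interface. A path of length at most 4 from rows $t$ and $t+1$ cannot leave the strip, so it cannot join two of these interfaces. On the side of the selected segment, the rewired edges join vertices of the same brick. The vertical interface and its tips therefore stay at distance at least 7 from rows $t$ and $t+1$. Finally, the sites of all trials are at least 100 apart. This proves the claim. It also shows that every singular vertex is either in $X_e$ or at distance more than one from it.

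{\em Extracting classical variables.} No clique meets three bricks, so
\begin{equation*}
H_\Gamma=\sum_\alpha H_\alpha+\sum_eH_e,
\end{equation*}
where $H_\alpha$ acts on brick $\alpha$ and $H_e\in\cM(X_e)$. Lemma~\ref{lem:confine} provides invariant algebras $\cN(X_e)$ with disjoint supports. Each contains its own $H_e$ and commutes with the others, so it is also invariant under $\sum_\alpha H_\alpha$.

Let $\cN_{\alpha e}$ be generated by the orbit of $\cM(X_e\cap\alpha)$ under $H_\alpha$. It lies in $\cN(X_e)\cap\cM(\alpha)$. For fixed $\alpha$ these algebras therefore commute with each other, and the Hilbert space of the brick decomposes as
\begin{equation}
\cH_\alpha=\bigoplus_{u}\cH_\alpha^u\otimes\bigotimes_{e}\cH_{\alpha e}^u,
\label{eq:BV}
\end{equation}
where $\cN_{\alpha e}$ preserves each summand and acts only on $\cH^u_{\alpha e}$. By \eq{inner}, $H_\alpha$ is a sum of elements of the $\cN_{\alpha e}$ and of an operator that commutes with all of them. That operator preserves each summand and acts only on $\cH_\alpha^u$.

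For $e=\{\alpha,\alpha'\}$, the term $H_e$ and the Kraus operators of the discarded trials along $e$ belong to $\cN_{\alpha e}\otimes\cN_{\alpha'e}$. Up to a constant independent of $\omega$, the unnormalized state with record $\omega$ is thus
\begin{equation}
\prod_z\|O_z\|^{-2}\bigoplus_{(u_\alpha)}\ \bigotimes_\alpha\sigma_\alpha^{u_\alpha}\otimes\bigotimes_{e=\{\alpha,\alpha'\}}\sigma_e^{u_\alpha u_{\alpha'}},
\label{eq:form}
\end{equation}
where $z$ runs over the open windows. The operators $\sigma$ are positive semidefinite. They and the decompositions \eqref{eq:BV} depend only on the part of $\omega$ within distance $O(m)$.

Let $q$ be the joint distribution of $\omega$ and the $u_\alpha$, conditioned on every black square selecting a segment. Assign each $u_\alpha$ to a fixed nearby square. Taking traces in \eq{form} shows that $q$ is a product of local factors.

The channel $\cE$ performs the trials, measures the $u_\alpha$ and discards all quantum systems. Near a square that selected no segment, it outputs a default symbol. Then $\|\cE(\rho)-q\|_1\le2f$.

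The channel $\cD$ reads $(\omega,u)$, prepares the normalized states $\sigma$, embeds them in the bricks by \eq{BV}, and discards the copies. This produces the state of the system after the trials, conditioned on success. It then applies the channel $\cR$ that erases every candidate square $P_z$ and recovers it from its neighbors, as in Theorem~\ref{thm:known}. These recoveries have disjoint supports. Hence $\cR(\rho)=\rho$, and the output of $\cR$ depends only on the marginal outside the squares. Averaged over all outcomes, the trials leave that marginal unchanged. It follows that $\|\cD(q)-\rho\|_1\le2f$. With \eq{fail}, this proves Theorem~\ref{thm:plane}.

\section{Conclusion and Discussion}

On finite boxes of any dimension, positive quantum Markov networks are the states obtained by restricting local commuting Gibbs states to an invariant product subspace, up to constant factors in the range. The splittings across different shields, which the Markov property provides one at a time, all come from a single commuting family on a larger space. On planar boxes with bounded interactions, and with unrestricted local ancillas, these networks also have no phases beyond those of classical Markov networks. In this sense the new phase of matter contemplated in Ref.~\cite{BP12} does not occur there. A classical description is not expected in all dimensions, because of the four-dimensional toric code \cite{Has11}.

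Equation~\eqref{eq:onsite} should be compared with recent work on making continuous symmetries on-site \cite{TPF26,GPVST26}. There one seeks a unitary equivalence on the full space of system and ancillas. For the toric code Hamiltonian this is impossible with ancillas of semibounded spectrum, and possible with infinite-dimensional ancillas of unbounded spectrum \cite{GPVST26}. We ask only for an isometry onto an invariant subspace. Finite-dimensional ancillas then suffice for every shield commuting Hamiltonian on a box.

Two questions remain open. The first is whether the ancillas can be bounded, or removed. For $N$ qubits our dilation uses $O(N^2)$ ancillary qubits, so its terms are geometrically local but act on many particles. In particular, we obtain no complexity-theoretic reduction to the commuting local Hamiltonian problem. Removing the ancillas would settle the question of Brown and Poulin in its strictest form.

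The second concerns closed lattices. A torus can be drawn in a box of higher dimension, and Theorem~\ref{thm:main} then applies, but some ancillas lie off the torus. Our cuts work because every copy ends at a boundary where the Markov property still holds. We do not know whether a dilation can always be confined to the torus itself.

\end{document}
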